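# The Price of Finding Any m Feasible Arms on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In any-m feasible arm identification, an agent has $T$ samples with which to find $m$ of $K$ sub-Gaussian arms whose mean vectors lie in a polyhedron. The guarantee of Katz-Samuels and Bagherjeiran has an error exponent of order $T/(H_m\log(B/\epsilon))$, where $H_m$ is a complexity, $B$ the size of the polyhedron and $\epsilon$ a tolerance. We give one algorithm that, for every $s\ge m$ such that $s$ arms lie at least $\epsilon$ inside the polyhedron, has an exponent of order at least $T/(\kappa_sH_s)$. Here
$$\kappa_s=\frac ms+\frac{\Lambda+\ln^2(2g)}{g},\qquad g=s-m+1,$$
and $\Lambda$ is explicit and of order at most $1+\min\{\log(K-m+1),\log(B/\epsilon)\}$. Spare feasible arms therefore first remove the logarithm and then bring a polynomial gain. For every polyhedron with inradius above $2\epsilon$ and all $K\ge s+g$, the factor $\kappa_s$ is optimal up to a universal constant, in the worst case over instances as $T\to\infty$. For fixed $g$, many arms and a sufficiently small tolerance, the optimal factor is $(2+o(1))\ln(K-m+1)/g$.

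## 1 INTRODUCTION

A pure exploration bandit models a trial that comes before a decision. The agent samples a collection of options, called arms, and is judged only on what it recommends at the end. In the fixed-budget setting the length of the trial is set beforehand, and the question is how fast the probability of a wrong recommendation falls with the budget.

Often the recommendation only has to be acceptable. An advertiser may want a handful of bidding strategies that meet targets on both cost and click rate, with no preference among those that do. Katz-Samuels and Bagherjeiran [11] formalized this as *any-m feasible arm identification* and proposed the algorithm MD-APT-ANY.

Their bound leaves two questions open. It loses a factor $\log(B/\epsilon)$ in the exponent by searching for an unknown margin, and it is unclear how much of this loss is necessary. It also does not improve when many more than $m$ arms are feasible, which is when the freedom to return any $m$ should be most valuable.

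We address both questions. Our algorithm MD-CERT replaces the logarithm by the factor $\kappa_s$ above, without knowing $s$ or the margin (Theorem 1). When fewer than $m$ arms are well inside the polyhedron, it meets the approximate guarantee of [11] with no logarithmic loss. A refinement attains the leading constant $2$ as $T$ and then $K-m$ grow (Theorem 2). Gaussian lower bounds show that $\kappa_s$ has the optimal order when $B>2\epsilon$ and $K\ge s+g$, and that the constant $2$ is optimal for fixed $g$ and sufficiently small $\epsilon$ (Theorem 3).

## 2 RELATED WORK

The closest work is [11]. It builds on APT for thresholding bandits [17] and its multi-dimensional version MD-APT [13], both of which classify every arm. We use their sampling index and the geometric grid of tolerances from [11]. Our proofs do not rely on the theorem of [11].

Several papers study the return of one good scalar arm. Jourdan et al. [10] obtain an exponent of order $T/\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance to the threshold, so a single arm near the threshold spoils the bound. Zhao et al. [20] show that Sequential Halving returns an arm within $\gamma$ of the $s$th best with an exponent of order $s\gamma^2T/(K\log K\log^2(2s))$. In our bound these two logarithmic terms are added rather than multiplied, and $m$ is arbitrary. Li et al. [16] also exploit multiple good arms, but they seek posterior evidence and do not require the returned arm to be good. Both [10] and [16] recommend by a standardized score, as we do.

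A squared logarithm appears for infinitely many arms in work of Grossman and Moshkovitz [8]. Gong and Sellke [7] proved it necessary there, and our $\ln^2g$ lower bound is a finite Gaussian version of their idea.

For several outputs, Bubeck et al. [3] identify the top $m$ arms at a cost of $\log K$, with a complexity that diverges when the $m$th and $(m+1)$th arms tie. Katz-Samuels and Jamieson [12] bound the number of samples needed to find several arms above a threshold at a given confidence. The general conversion from fixed confidence to fixed budget in [2] loses a factor logarithmic in the budget.

Carpentier and Locatelli [4] showed that an unknown complexity costs $\log K$ in best arm identification. We adapt their construction, using separated scales as in [5, 6]. Changes of measure whose reference means vary over time occur in [15]. We also use Successive Rejects [1], whose exponents for a unique best arm are studied in [14, 19]. Our analysis of it allows many acceptable arms, some of which may be rejected.

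## 3 SETUP

There are $K$ independent arms. Arm $i$ yields i.i.d. vectors $\boldsymbol X\in\mathbb R^D$ with mean $\boldsymbol\mu_i$, and
$$\mathbb E\exp\langle \boldsymbol v,\boldsymbol X-\boldsymbol\mu_i\rangle\le\exp(\sigma^2\|\boldsymbol v\|^2/2)\quad\text{for all }\boldsymbol v\in\mathbb R^D.$$
The $R$-sub-Gaussian assumption of [11] implies this with $\sigma\le CR$ [18, Proposition 2.5.2 and Lemma 2.6.8]. The letters $c,C$ denote positive universal constants.

The agent knows a polyhedron $P\ne\mathbb R^D$ with nonempty interior, a target $1\le m\le K$ and a tolerance $\epsilon>0$. The *depth* of a point is the 1-Lipschitz function
$$\phi(\boldsymbol x)=\operatorname{dist}(\boldsymbol x,P^c)-\operatorname{dist}(\boldsymbol x,P).$$
Let $B=\sup\phi\in(0,\infty]$ be the inradius of $P$. Put $\theta_i=\phi(\boldsymbol\mu_i)$, so that the feasible arms form the set $F=\{i:\theta_i\ge0\}$. Let $\Gamma_s$ be the positive part of the $s$th largest depth, and define
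$$H(\gamma)=\sum_{i=1}^K(|\theta_i|+\gamma)^{-2},\qquad H_s=H(\Gamma_s),\qquad H_m^{(\epsilon)}=H(\max\{\Gamma_m,\epsilon\}).$$

After at most $T$ pulls the agent returns a set $\widehat S$.

- It is *exact* if it consists of $m$ feasible arms.
- It is *$\epsilon$-correct* if $\min\{m,|F|\}\le|\widehat S|\le m$ and $\operatorname{dist}(\boldsymbol\mu_i,P)\le2\epsilon$ for all $i\in\widehat S$.

Throughout, $n=K-m+1$, and $g=s-m+1$ for $m\le s\le K$. Define
$$B_0=B\min\{1,\sqrt{n/m}\},\qquad \Lambda=1+\big\lceil\log_2\max\{1,\min\{n,B_0/\epsilon\}\}\big\rceil,\qquad \kappa_s=\frac ms+\frac{\Lambda+\ln^2(2g)}g .$$

## 4 ALGORITHM

Let $\widehat\theta_{i,N}$ be the depth of the average of the first $N$ samples of arm $i$. The *score* of the arm at count $N$ is $\sqrt N\,\widehat\theta_{i,N}$. Each subroutine keeps its own counters and reads each arm's samples from the beginning. An arm is pulled only when an unseen sample is requested, and $T_i$ is the number of pulls of arm $i$ so far. Ties are broken arbitrarily.

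**Background.** Theorem 1 of [11] states that, for $T\ge2K\lceil\log_2(B/\epsilon)\rceil$, MD-APT-ANY is exact when $\Gamma_m>2\epsilon$ and $\epsilon$-correct otherwise, except with probability
$$C\log_2(B/\epsilon)\log(T)\,K5^D\exp\Big(-\frac{T}{2592R^2\log_2(B/\epsilon)H_m^{(\epsilon)}}\Big).\tag{1}$$
There $B$ bounds half the diameter of $P$, so it is at least our $B$.

We use two sampling routines. The first is MD-APT [13] with a cap added, and the second is Successive Rejects [1] with a general schedule.

- PROBE$(\gamma,M,b)$. Start with all counters $N_i=0$. Repeat $b$ times, or until all counters equal $M$: among the arms with $N_i<M$, increment the counter of one with the smallest *index* $\sqrt{N_i}\,(|\widehat\theta_{i,N_i}|+\gamma)$. At count zero the index and the score are zero.
- REJECT$(U,q,(L_k))$. Let $p=|U|-q+1$ and $L_1\ge\dots\ge L_p\ge1$. For $k=p,\dots,2$, read $L_k$ samples of each remaining arm of $U$ and remove one with the smallest $\widehat\theta_{i,L_k}$. Then read $L_1$ samples of each of the $q$ survivors. This costs at most $qL_1+\sum_{k\ge2}L_k$ pulls.

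**The Algorithm.** The final recommendation is made by the following rule, called OUTPUT. With maxima over $1\le N\le T_i$, let
$$Z_i^+=\max_N\sqrt N\,\widehat\theta_{i,N},\qquad Z_i^-=\max_N\sqrt N\,(-\widehat\theta_{i,N}),\qquad Z_i^\epsilon=\max_N\sqrt N\,(\widehat\theta_{i,N}+2\epsilon).$$
Put $\widehat F=\{i:Z_i^\epsilon\ge Z_i^-\}$. Return the $\min\{m,|\widehat F|\}$ members of $\widehat F$ with the largest $Z_i^+$.

> **Algorithm 1** MD-CERT
>
> 1. **Input:** $P,m,\epsilon,T$ and a noise allowance $a\ge0$. Set $b=\lfloor T/(5\Lambda)\rfloor$.
> 2. For $j=0,\dots,\Lambda-1$, run PROBE$(0,\lfloor b/2^{j+1}\rfloor,b)$ if $n\le B_0/\epsilon$, and PROBE$(2^j\epsilon,\infty,b)$ otherwise.
> 3. For each run $j$ and integer $r\ge0$ with $m+3r\le K$, let $y(j,r)$ be the $(m+3r)$th largest final score. Choose $(j,r)$ to maximize
> $$\Psi(j,r)=y(j,r)\sqrt{\Lambda/\kappa_{m+r}}-400a\sqrt{r+1}.$$
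> Let $U$ be the $m+3r$ arms with the largest final scores in that run, and let $N_i$ be their final counters.
> 4. If $r<m$, read $\Lambda N_i$ samples of each $i\in U$. Otherwise run REJECT$(U,m,(L_k))$ with $L_k=\lceil\Lambda b/(m+2k\ln(2r+2))\rceil$.
> 5. Run PROBE$(\epsilon,\infty,\Lambda b)$ and **return** OUTPUT.

Suppose $T\ge20K\Lambda$, so that $b\ge4K$ and $\Lambda b\ge T/10$. Lines 2 and 5 each cost at most $\Lambda b$. Since $\sum_{k\le3r+1}1/k\le2\ln(2r+2)$, line 4 costs at most $2\Lambda b+K$. The budget is therefore respected.

**Theorem 1.** *Let $T\ge20K\Lambda$ and $Q=K2^{D/2}\log_2(2T)$. Run MD-CERT with $a=\sigma\sqrt{8\ln Q}$. On every instance:*

*(i) for every $s\ge m$ with $\Gamma_s\ge\epsilon$,*
$$\mathbb P(\widehat S\text{ is not exact})\le3Q^{g/2}\exp\Big(-\frac{cT}{\sigma^2\kappa_sH_s}\Big);$$

*(ii) with no condition on the depths,*
$$\mathbb P(\widehat S\text{ is not }\epsilon\text{-correct})\le Q\exp\Big(-\frac{cT}{\sigma^2H(\epsilon)}\Big).$$

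We make three remarks. First, up to universal constants, Theorem 1 contains both cases of (1). If $\Gamma_m>2\epsilon$, take $s=m$. Then $\kappa_m\le3\Lambda$, and $\Lambda$ is at most $1+\lceil\log_2(B/\epsilon)\rceil$. It is also at most $1+\lceil\log_2n\rceil$, however small $\epsilon$ is and even if $P$ is unbounded. If $\Gamma_m\le2\epsilon$, then $H(\epsilon)\le4H_m^{(\epsilon)}$, so (ii) removes the logarithm.

Second, $s$ is not an input. If $\Gamma_s\ge\Gamma_m/2$, then $H_s\le4H_m$. Having $\Lambda$ spare arms of such depth makes $\kappa_s$ bounded, and having many more than $m$ makes it small. The bound for a given $s$ becomes informative once $T$ is of order $\sigma^2g\kappa_sH_s\ln Q$.

Third, $\sigma$ enters the algorithm only through $a$. For any $a\ge0$, part (ii) holds, and so does the case $s=m$ of (i) with prefactor $Q$. With $a=0$, all the exponents in (i) hold as $T\to\infty$.

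**Intuition for MD-CERT.** The samples that can be wasted are those spent on arms closer to the boundary than $\Gamma_m$. There are fewer than $n$ such arms, and guessing their number within a factor of two tells us where to cap them. This takes about $\log_2n$ guesses. With spare arms, misleading a run requires large deviations on about $g$ arms at once, which gives the term $\Lambda/g$. Checking the returned arms gives $m/s$. Reducing a long shortlist to $m$ arms gives $\ln^2(2g)/g$.

**Comparison with MD-APT-ANY.** Suppose half the arms have depth $\Gamma>2\epsilon$, the rest lie just outside $P$, and $m\le K/4$. This is the pattern of Experiment 1 in [11]. For unit noise, the exponents in (1) and in Theorem 1 with $s=K/2$ have orders
$$\frac{T\Gamma^2}{K\log(B/\epsilon)}\qquad\text{and}\qquad\frac{T\Gamma^2}{m+\ln^2K},$$
respectively.

**The Leading Constant.** Asking for slightly fewer than $m$ arms creates spare arms. MD-CERT can thus find most of the answer cheaply, leaving nearly the whole budget for the last few arms.

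> **Algorithm 2** MD-CERT-SHARP (for $n\ge2$ and $T$ large)
>
> 1. Set $\ell=\ln n$, $q=\min\{m,\lceil\ell^{1/4}\rceil\}$, $T'=\lfloor T/(3+\ell^{1/8})\rfloor$ and $A=\dfrac{T-2T'-K}{\ell+2\sqrt\ell+q(1+\sqrt\ell)}$.
> 2. If $q<m$, run MD-CERT with target $m-q$, budget $T'$ and $a=0$. Set aside its output, padded arbitrarily to $m-q$ arms.
> 3. Let $U$ be the arms not set aside. Run REJECT$(U,q,(L_k))$ with $L_k=\lceil A(k^{-1}+\sqrt\ell\,k^{-3/2})\rceil$.
> 4. Run PROBE$(\epsilon,\infty,T')$ and **return** OUTPUT.

Line 3 costs at most $T-2T'$, since $\sum_{k=2}^nk^{-1}\le\ell$ and $\sum_{k\ge2}k^{-3/2}\le2$.

**Theorem 2.** *Let $n\ge2$. On every instance, and for every $s\ge m$ with $\Gamma_s\ge\epsilon$, MD-CERT-SHARP satisfies*
$$\liminf_{T\to\infty}\frac1T\ln\frac1{\mathbb P(\widehat S\text{ is not exact})}\ge\frac1{\big(2/g+C(\ln n)^{-1/8}\big)\,\sigma^2H_s\ln n}.$$
*On every instance, the corresponding limit for failing to be $\epsilon$-correct is at least $c/(\sigma^2H(\epsilon)(\ln n)^{1/8})$.*

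## 5 LOWER BOUND

Fix $P,K,m,s,\epsilon,\sigma$. Call $\kappa>0$ *attainable* if some family of algorithms, one for each budget, satisfies
$$\liminf_{T\to\infty}\frac1T\ln\frac1{\mathbb P(\widehat S\text{ is not exact})}\ge\frac1{\sigma^2\kappa H_s}$$
on every instance with arms $\mathcal N(\boldsymbol\mu_i,\sigma^2I)$ and $\Gamma_s>2\epsilon$. The algorithms may be randomized and may know $s$.

**Theorem 3.** *Suppose $B>2\epsilon$ and $K\ge s+g$.*

*(i) Every attainable $\kappa$ is at least $c\kappa_s$.*

*(ii) Fix $g$. Along any sequence of problems with $n\to\infty$ and $\ln(B_0/\epsilon)/\ln n\to\infty$, every attainable $\kappa$ is at least $(2-o(1))\ln n/g$. This includes the case $B=\infty$.*

Under these hypotheses, Theorem 1 shows that the best attainable factor has order $\kappa_s$, for every polyhedron in every dimension. In the regime of (ii), Theorem 2 shows that it is $(2+o(1))\ln n/g$. For the setting of [11], where $s=m$, the condition on $K$ is just $K>m$.

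## 6 PROOFS

Rescale so that $\sigma=1$. Define
$$\xi_i=\max_{1\le N\le T}\sqrt N\,|\widehat\theta_{i,N}-\theta_i|,\qquad \xi^*=\max_i\xi_i,\qquad \zeta^2=\sum_i(\xi_i-a)_+^2 .$$
Let $\Xi_p$ be the Euclidean norm of the $p$ largest $\xi_i$. Then
$$\xi^*\le\Xi_p\le\zeta+a\sqrt p,\qquad \Xi_{3r+1}\le\sqrt3\,\Xi_{r+1}.$$
Lemmas 2–5 and Proposition 6 are deterministic. They remain valid if $\xi_i$ is defined with a horizon larger than the budget.

### 6.1 Concentration and the Output Rule

**Lemma 1.**

*(a) $\mathbb P(\xi^*\ge u)\le Qe^{-u^2/8}$ for $u\ge0$.*

*(b) If $a^2=8\ln Q$, then $\mathbb Ee^{\zeta^2/16}\le3$.*

*(c) For $v>0$, $\liminf_T-T^{-1}\ln\mathbb P(\Xi_K^2\ge vT)\ge v/2$.*

*Proof.* Let $S_N$ be the centered sum of the first $N$ samples of arm $i$. As $\phi$ is 1-Lipschitz, $\xi_i\le\max_{N\le T}\|S_N\|/\sqrt N$. Take $\lambda\in(0,1)$, a real $t\ge1$ and an independent standard Gaussian vector $G$. Then
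$$\mathbb Ee^{\lambda\|S_{\lfloor t\rfloor}\|^2/(2t)}=\mathbb Ee^{\sqrt{\lambda/t}\,\langle G,S_{\lfloor t\rfloor}\rangle}\le\mathbb Ee^{\lambda\|G\|^2/2}=(1-\lambda)^{-D/2}.$$
If $\|S_N\|\ge u\sqrt N$ for some $N\in(\lambda t,t]$, the submartingale $e^{\lambda\|S_N\|^2/(2t)}$ reaches $e^{\lambda^2u^2/2}$. Doob's inequality and a union bound over $t=T\lambda^j\ge1$, $j\ge0$, give
$$\mathbb P(\xi_i\ge u)\le(1+\log_{1/\lambda}T)(1-\lambda)^{-D/2}e^{-\lambda^2u^2/2}.\tag{2}$$

With $\lambda=1/2$ this proves (a). In (b) it gives $\mathbb P((\xi_i-a)_+^2>v)\le e^{-v/8}/K$, so $\mathbb Ee^{(\xi_i-a)_+^2/16}\le1+1/K$. Multiplying over the independent arms proves (b).

For (c), integrating (2) gives $\mathbb Ee^{\lambda^3\xi_i^2/2}=O(\ln T)$ for fixed $\lambda$ and $D$. Apply independence and Markov's inequality, and then let $\lambda\to1$. ∎

Call arm $i$ *certified* if $Z_i^+>\xi^*$. Further sampling preserves this property, and it holds whenever $\sqrt{T_i}\,\theta_i>2\xi^*$.

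**Lemma 2.**

*(a) If at least $m$ arms are certified, OUTPUT returns $m$ certified arms and is exact.*

*(b) If $\sqrt{T_i}(|\theta_i|+\epsilon)>3\xi^*$ for all $i$, OUTPUT is $\epsilon$-correct.*

*Proof.* An infeasible arm has $Z_i^+\le\xi^*$, and a feasible arm has $Z_i^-\le\xi^*$. So a certified arm is feasible, and it lies in $\widehat F$ because $Z_i^\epsilon\ge Z_i^+$. Certified arms outrank all others, which proves (a).

In (b), a feasible arm has $Z_i^\epsilon>2\xi^*\ge Z_i^-$, so $F\subset\widehat F$. If $\theta_i<-2\epsilon$, then $|\theta_i|\ge\frac23(|\theta_i|+\epsilon)$. Hence $Z_i^->\xi^*\ge Z_i^\epsilon$ and $i\notin\widehat F$. ∎

### 6.2 Probing

**Lemma 3.** *Consider PROBE$(\gamma,M,b)$ and a level $v>0$. Call a count* sufficient *for arm $i$ if it equals $M$ or gives index at least $v$. If there are sufficient counts $t_i\le M$ with $\sum_it_i\le b$, then every arm reaches a sufficient count during the run.*

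*Proof.* Otherwise some arm stays eligible with index below $v$. The run then lasts $b$ steps and only increments arms with index below $v$. So every final counter is at most $t_i$, with strict inequality for that arm. The counters sum to less than $b$, a contradiction. ∎

**Proof of Theorem 1(ii).** Consider PROBE$(\epsilon,\infty,b')$ with any $b'\ge2K$. Put $z^2=b'/(50H(\epsilon))$ and suppose $\xi^*<z$. The counts $t_i=\lceil25z^2/(|\theta_i|+\epsilon)^2\rceil$ sum to at most $b'$ and are sufficient for level $4z$. By Lemma 3, $\sqrt{T_i}(|\theta_i|+\epsilon)\ge4z-\xi^*>3\xi^*$ for all $i$. Lemmas 2(b) and 1(a) give
$$\mathbb P(\widehat S\text{ is not }\epsilon\text{-correct})\le Q\exp\big(-b'/(400H(\epsilon))\big).\tag{3}$$
Take $b'=\Lambda b\ge T/10$. ∎

**Lemma 4.** *Let $\Gamma_s\ge\epsilon$, let $r$ be an integer with $0\le2r\le s-m$, and put $z=\sqrt{b/H_s}/36$. If at most $r$ arms have $\xi_i>z$, then some run in line 2 of MD-CERT ends with at least $s-2r$ scores that are at least $z$.*

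*Proof.* Let $\gamma=\Gamma_{s-r}$ and $W=\{i:|\theta_i|<\gamma\text{ or }\xi_i>z\}$. Note that $H(\gamma)\le H_s$. At most $4\gamma^2H_s$ arms have $|\theta_i|\le\gamma$. At least $r+1$ do, namely those of ranks $s-r,\dots,s$. Therefore
$$\max\{1,|W|\}\le8\gamma^2H_s,\qquad |W|\le K-s+2r<n.$$

We choose a run PROBE$(\gamma',M,b)$ and sufficient counts for level $5z$. For $i\notin W$, take $t_i=\min\{M,\lceil36z^2/\theta_i^2\rceil\}$. Since $\sum_{i\notin W}\theta_i^{-2}\le4H_s$, these counts cost at most $144z^2H_s=b/9$ before rounding. Rounding up, over all arms, costs at most $K\le b/4$.

*Case $n\le B_0/\epsilon$.* Take the least $j\ge0$ with $2^j\ge|W|$, and put $t_i=M$ on $W$. These counts cost at most $b/2$, so the total is below $b$. Since $2^{j+1}\le4K\le b$,
$$M\ge\frac b{2^{j+2}}\ge\frac b{64\gamma^2H_s},\qquad\text{so}\qquad\sqrt M\,\gamma\ge2z.$$

*Case $n>B_0/\epsilon$.* Take the largest grid value $\gamma'\le\gamma$. We claim that $|W|/\gamma'^2\le32H_s$. This is immediate if $\gamma'>\gamma/2$. Otherwise $\gamma'$ is the top of the grid, so $B_0\le\gamma'<B$ and $B_0=B\sqrt{n/m}$. Each of the $m$ deepest arms contributes at least $(2B)^{-2}$ to $H_s$. Thus $|W|/\gamma'^2\le m/B^2\le4H_s$, proving the claim. Put $t_i=\lceil25z^2/\gamma'^2\rceil$ on $W$. The total is at most $b/4+b/9+800b/1296<b$.

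In both cases Lemma 3 applies. At least $s-2r$ arms have $\theta_i\ge\gamma$ and $\xi_i\le z$, and each reaches a sufficient count $N$. If $N=M$, then $\sqrt N\theta_i\ge2z$ as shown above. Otherwise $\sqrt N(\theta_i+\gamma')\ge4z$, and $\gamma'\le\theta_i$ again gives $\sqrt N\theta_i\ge2z$. The final counter is at least $N$, so the final score is at least $z$. ∎

### 6.3 Rejecting

**Lemma 5.** *Consider REJECT$(U,q,(L_k))$ with $p=|U|-q+1$, and let*
$$V_k=\sum_{j\le k}\frac1{j^2L_j}+\max_{j\le k}\frac1{jL_j}.$$
*Suppose that $U$ contains $q+h-1$ arms of depth at least $\gamma>0$, where $h\ge1$, and that*
$$\max\Big\{\gamma,\sqrt{k/H(\gamma)}\Big\}>\Xi_p\Big(24\sqrt{V_k}+\frac1{\sqrt{hL_k}}\Big)\quad\text{for all }k\le p.\tag{4}$$
*Then all $q$ survivors are certified.*

*Proof.* Suppose a survivor is not certified. Label it $1$, and give the label $k$ to the arm removed at stage $k$. Put $u_k=\widehat\theta_{k,L_k}$, so that $u_1\le\xi^*/\sqrt{L_1}$. For $j\le k$, the removal rule and $L_j\ge L_k$ give
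$$u_k-\frac{\xi_j}{\sqrt{L_k}}\le\theta_j\le u_j+\frac{\xi_j}{\sqrt{L_k}}.\tag{5}$$

We first show that all the $u_k$ are low. Let $\bar u_k$ and $\bar\xi_k$ be averages over the labels $1,\dots,k$. For $k\ge2$, averaging (5) over $j<k$ gives
$$u_k\le\bar u_{k-1}+\frac{2\bar\xi_{k-1}}{\sqrt{L_k}},\qquad\text{hence}\qquad\bar u_k-\bar u_{k-1}\le\frac{2\bar\xi_{k-1}}{k\sqrt{L_k}}.$$
Hardy's inequality [9, Theorem 326] states that $\sum_{k\le p}\bar\xi_k^2\le4\sum_{k\le p}\xi_k^2$. Summing the increments and applying Cauchy–Schwarz therefore gives $\bar u_{k-1}\le u_1+4\Xi_p\sqrt{V_k}$. Also $u_1\le\Xi_p\sqrt{V_k}$ and $\bar\xi_{k-1}\le\Xi_p\sqrt{2/k}$. Since $1+4+2\sqrt2<8$,
$$u_k\le\delta_k:=8\,\Xi_p\sqrt{V_k}\qquad(1\le k\le p).\tag{6}$$

The sequence $\delta_k$ is nondecreasing. So for $j\le k$, (5) and (6) give
$$|\theta_j|\le\max\{-u_k,\delta_k\}+\frac{\xi_j}{\sqrt{L_k}}\le2\delta_k-u_k+\frac{\xi_j}{\sqrt{L_k}}.$$
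Since $\bar\xi_k/\sqrt{L_k}\le\Xi_p/\sqrt{kL_k}\le\delta_k$, the average of $|\theta_j|+\gamma$ over $j\le k$ is at most $\gamma-u_k+3\delta_k$. By Jensen's inequality for $x\mapsto x^{-2}$, this average is at least $\sqrt{k/H(\gamma)}$. It is also at least $\gamma$. Hence
$$\gamma-u_k\ge\max\Big\{\gamma,\sqrt{k/H(\gamma)}\Big\}-3\delta_k.\tag{7}$$

Only $q-1$ arms of $U$ are unlabeled, so at least $h$ labeled arms have depth at least $\gamma$. One of them, say $k$, has $\xi_k\le\Xi_p/\sqrt h$. For this arm $\gamma-u_k\le\Xi_p/\sqrt{hL_k}$, which together with (7) contradicts (4). ∎

### 6.4 The Upper Bounds

**Proposition 6.** *Let $T\ge20K\Lambda$, $a\ge0$, $s\ge m$, $\Gamma_s\ge\epsilon$ and $c_0=1/(14400\sqrt{50})$. If*
$$\zeta+a\sqrt g<c_0\sqrt{T/(\kappa_sH_s)},$$
*then MD-CERT returns $m$ certified arms.*

*Proof.* We first exhibit a pair with $\Psi>400\zeta$. Let $r=\lfloor(g-1)/5\rfloor$ and $z=\sqrt{b/H_s}/36$. Since $g/5\le r+1\le g$ and $s\le5(m+r)$, we have $\kappa_{m+r}\le5\kappa_s$. The hypothesis and $\Lambda b\ge T/10$ give
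$$z\sqrt{\Lambda/\kappa_{m+r}}>400(\zeta+a\sqrt{r+1})\ge400\,\Xi_{r+1}.$$
As $\Lambda/\kappa_{m+r}\le r+1$, at most $r$ arms have $\xi_i>z$. Because $s-2r\ge m+3r$, Lemma 4 provides a run $j$ with $y(j,r)\ge z$. For this pair, $\Psi(j,r)>400\zeta$.

Now let $(j,r)$ be the pair that the algorithm chooses, and write $y=y(j,r)$ and $\kappa=\kappa_{m+r}$. Its value of $\Psi$ also exceeds $400\zeta$, so
$$y\sqrt{\Lambda/\kappa}>400\,\Xi_{r+1}.\tag{8}$$
As $\Lambda/\kappa\le r+1$, at most $r$ arms have $\xi_i>y/2$. Hence at least $m+2r$ arms of $U$ satisfy
$$\sqrt{N_i}\,\theta_i\ge y/2>0.\tag{9}$$

If $r<m$, then $\kappa\ge1/2$. By (8), each arm satisfying (9) has $\sqrt{\Lambda N_i}\,\theta_i>2\xi^*$, so line 4 certifies it.

Suppose $r\ge m$. At most $r$ arms have $N_i>b/(r+1)$. So at least $m+r$ arms of $U$ have depth at least $\gamma=\frac y2\sqrt{(r+1)/b}$. We apply Lemma 5 with $q=m$, $p=3r+1$ and $h=r+1$. Writing $\lambda=2\ln(2r+2)\ge1$, we have $1/L_k\le(m+k\lambda)/(\Lambda b)$. Therefore
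$$V_p\le\frac{3m+\lambda^2+\lambda}{\Lambda b}\le\frac{8\,(m+\ln^2(2r+2))}{\Lambda b}\le\frac{16(r+1)\kappa}{\Lambda b},$$
where the last step uses $m+r\le2(r+1)$. Also $1/(hL_k)\le3/(kL_k)\le3V_p$. The right side of (4) is thus at most
$$26\sqrt3\;\Xi_{r+1}\sqrt{V_p}\le181\,\Xi_{r+1}\sqrt{\kappa/\Lambda}\,\sqrt{(r+1)/b},$$
which is less than $\gamma$ by (8). So the $m$ survivors are certified.

In both cases Lemma 2(a) completes the proof. ∎

**Proof of Theorem 1(i).** Let $u=c_0\sqrt{T/(\kappa_sH_s)}$. By Proposition 6, failure implies $\zeta^2\ge u^2/2-a^2g$. By Lemma 1(b), this has probability at most
$$3e^{a^2g/16-u^2/32}=3Q^{g/2}e^{-u^2/32}.\qquad∎$$

For the third remark after Theorem 1, apply Lemma 4 with $s=m$ and $r=0$. Whatever $a$ is, line 2 certifies $m$ arms when $\xi^*<z$, and Lemma 1(a) applies. When $a=0$ we have $\zeta=\Xi_K$, so Proposition 6 and Lemma 1(c) give the asymptotic claim.

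**Proof of Theorem 2.** Take $T$ large. If $q<m$, apply Proposition 6 to the call in line 2, with target $m-q$ and with $m$ in the role of $s$. Its factor is at most
$$1+\frac{2+\log_2(n+q)+\ln^2(2q+2)}{q+1}\le C\ell^{3/4}.$$
Since $H_m\le H_s$ and $T'\ge cT\ell^{-1/8}$, the arms set aside are all certified if
$$\Xi_K^2<T/(C\ell^{7/8}H_s).\tag{10}$$

The set $U$ contains at least $q+g-1$ arms of depth at least $\Gamma_s$. The schedule in line 3 satisfies $1/L_k\le k/A$ and $1/L_k\le k^{3/2}/(A\sqrt\ell)$. The second inequality gives $V_k\le3k/(A\sqrt\ell)$. By Lemma 5 with $\gamma=\Gamma_s$ and $h=g$, the survivors are all certified if
$$\Xi_K\big(g^{-1/2}+42\,\ell^{-1/4}\big)<\sqrt{A/H_s}.\tag{11}$$

For large $T$ we have $T/A\le\ell(1+C\ell^{-1/8})$. So, for a suitable $C$, both (10) and (11) hold when
$$\Xi_K^2<\frac T{(1/g+C\ell^{-1/8})\,\ell H_s}.$$
Lemmas 2(a) and 1(c) give the first claim. The second follows from (3) with $b'=T'$. ∎

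### 6.5 The Lower Bound

If $B$ is finite, it is the value of a linear program and is attained. If $B=\infty$, replace it in this subsection by a finite number so large that $B_0/\epsilon\ge e^n$. This leaves $\Lambda$ unchanged.

Take a point $\boldsymbol x_1$ of depth $B$ and a nearest boundary point $\boldsymbol x_0$. Then $P$ contains the ball of radius $B$ about $\boldsymbol x_1$ and lies in the half-space tangent to that ball at $\boldsymbol x_0$. So $\boldsymbol x_0+t(\boldsymbol x_1-\boldsymbol x_0)/B$ has depth $t$ for every $t\le B$. We place all means on this ray and identify a Gaussian instance with its depths $\theta\in(-\infty,B]^K$.

**Lemma 7.** *Let $\kappa$ be attainable, and let $f_1,\dots,f_K:[0,1]\to(-\infty,B]$ be continuous. There are a set $S$ of arms and weights $w_i\ge0$ with $\sum_iw_i\le1$ such that*
$$\kappa\,H_s(\theta)\sum_i\int_0^{w_i}(f_i(u)-\theta_i)^2\,du\ge2\tag{12}$$
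*for every instance $\theta$ with $\Gamma_s>2\epsilon$ on which $S$ is not exact.*

*Proof.* Let $\mathbb P_f$ be the law of independent Gaussian samples with identity covariance in which the $t$th sample of arm $i$ has its mean at depth $f_i(t/T)$. The output and the pull counts together take at most $(2T+2)^K$ values. So some value $(S_T,(t_i))$ occurs on an event $E_T$ with $\mathbb P_f(E_T)\ge(2T+2)^{-K}$. Pass to a subsequence on which $S_T=S$ and $t_i/T\to w_i$.

Now fix $\theta$. The event $E_T$ is determined by the algorithm's own randomness and the first $t_i$ samples of each arm $i$. Under $\mathbb P_f$, the log-likelihood ratio of these samples against $\mathbb P_\theta$ is Gaussian with mean
$$I_T=\frac12\sum_i\sum_{t\le t_i}(f_i(t/T)-\theta_i)^2$$
and variance $2I_T=O(T)$. It exceeds $I_T+T^{2/3}$ with probability at most $e^{-\Omega(T^{1/3})}$. So for large $T$,
$$\mathbb P_\theta(E_T)\ge\tfrac12(2T+2)^{-K}e^{-I_T-T^{2/3}}.$$
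The output is not exact on $E_T$, and $2I_T/T$ converges to the sum of integrals in (12). Comparing with the definition of attainability proves the lemma. ∎

**Proof of Theorem 3.** We apply Lemma 7 three times. Arms not mentioned in a construction have $f_i\equiv\theta_i=-\rho$. They add nothing to the integrals and at most $K/\rho^2$ to $H_s$. To *spoil* an arm means to set $\theta_i=-1/\rho$. All estimates are uniform in $(S,w)$, and we state them in the limit $\rho\to\infty$.

*The term $m/s$.* Give $s+1$ arms $f_i\equiv B$. The set $S$ must consist of $m$ of these arms, since otherwise $\theta=f$ violates (12). Some member of $S$ has $w_i\le1/m$. Spoil it and leave the others at depth $B$. Then $\Gamma_s=B$, $H_s\le2s/B^2$, and the integrals sum to at most $B^2/m$. Hence
$$\kappa\ge m/s\ge1/g.\tag{13}$$

*The term $\ln^2(2g)/g$.* Let $g\ge2$. Give $s+g$ arms the function
$$f(u)=B\min\{1,\ln(1/u)/\ln g\},\qquad f(0)=B.$$
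Set $\theta_i=f(w_i)$ for these arms, and then spoil one that belongs to $S$, if there is one. Now $S$ is not exact. Fewer than $g$ arms have $w_i>1/g$, so at least $s$ arms have depth $B$. Thus $\Gamma_s=B$ and $H_s\le(s+g)/B^2$.

For $0<w\le1$,
$$\int_0^w(f(u)-f(w))^2du\le\frac{B^2}{\ln^2g}\int_0^w\ln^2(w/u)\,du=\frac{2wB^2}{\ln^2g}.$$
Since $f(1)=0$, the case $w=1$ also bounds the integral of the spoiled arm. The integrals therefore sum to at most $4B^2/\ln^2g$, and (12) gives $\kappa\ge\ln^2g/(2(s+g))$.

If $g\ge m$, this is at least $\ln^2g/(6g)$. If $g<m$, then (13) gives $\kappa\ge1/2$, while $\ln^2(2g)/g$ is bounded. Using (13) for $g=1$ as well, in all cases
$$\kappa\ge c\ln^2(2g)/g.\tag{14}$$

*The term $\Lambda/g$.* Let $\beta\ge1$, and let $p\ge1$ be an integer with
$$pg\le n,\qquad3\epsilon\sqrt\beta\,p^\beta\le B_0.\tag{15}$$
Put $h=\lfloor n/(pg)\rfloor$, $\gamma_j=3\epsilon j^\beta$ and $d_j=\gamma_j/\beta$. Give $m-1$ arms $f_i\equiv B$. For each level $j\le p$, form $h$ blocks of $g$ arms with $f_i\equiv-d_j$. If $S$ meets any block, exclude one such block from the rest of the argument.

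Take any other block $G$, at level $j$. Let $\theta$ equal $f$, except that the arms of $G$ have depth $\gamma_j$. Then $\Gamma_s=\gamma_j>2\epsilon$. The set $S$ is not exact: either it meets the excluded block, or it contains at most $m-1$ feasible arms. Since $\gamma_j\ge d_j$,
$$\gamma_j^2H_s\le\frac{m\gamma_j^2}{B^2}+hg\sum_{i=1}^p\Big(1+\frac{(i/j)^\beta}\beta\Big)^{-2}.$$
By (15), the first term is at most $(j/p)\,m\gamma_p^2/B^2\le jn/(p\beta)\le2hgj/\beta$. The sum is at most
$$j\beta^{1/\beta}\int_0^\infty(1+v^\beta)^{-2}dv\le j\beta^{1/\beta}\frac{2\beta}{2\beta-1}.$$
Therefore $(d_j+\gamma_j)^2H_s\le c_\beta\,hgj$, where
$$c_\beta=\Big(1+\frac1\beta\Big)^2\Big(\frac2\beta+\beta^{1/\beta}\frac{2\beta}{2\beta-1}\Big).$$
Note that $c_1=16$ and that $c_\beta\to1$ as $\beta\to\infty$.

Inequality (12) now gives $\sum_{i\in G}w_i\ge2/(\kappa c_\beta hgj)$. Summing over all blocks but the excluded one,
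$$\kappa\ge\frac{2(\ln(p+1)-1)}{c_\beta\,g}.\tag{16}$$

For (i), let $x=\min\{n,B_0/\epsilon\}$, $\beta=1$ and $p=\lfloor x/(3g)\rfloor$. Then $8g\kappa\ge\ln x-\ln(3g)-1$. This follows from (16) if $p\ge1$ and is trivial if $p=0$. By (14), $1+\ln(3g)\le Cg\kappa$, so $\Lambda\le Cg\kappa$. Together with (13) and (14), this proves $\kappa\ge c\kappa_s$.

For (ii), fix $\beta$ and take $p=\lfloor n/g\rfloor$. Condition (15) eventually holds, so (16) gives $\liminf g\kappa/\ln n\ge2/c_\beta$. Let $\beta\to\infty$. ∎

## 7 CONCLUSION

When $B>2\epsilon$ and $K\ge s+g$, the worst-case price of any-m feasible arm identification relative to $H_s$ has three parts. Checking the answer costs $m/s$, searching at an unknown scale costs $\Lambda/g$, and narrowing a shortlist costs $\ln^2(2g)/g$. Each is necessary, and one algorithm attains their sum up to a constant without knowing $s$.

Some questions remain. We have not determined the optimal factor when $K<s+g$, or the leading constant when the tolerance limits the number of scales. Our lower bounds concern the exponent as $T\to\infty$, so they do not say whether the prefactor $Q^{g/2}$ is needed. The constant $c$ in Theorem 1 is small and has not been optimized, and we have not evaluated the algorithms experimentally.
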